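# Critical Precisions for Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptical slice sampling requires the target to be written as a likelihood times a Gaussian reference measure, and this reference can be chosen freely. We ask which choices lead to a geometrically ergodic Markov chain, and prove two results that need no tail or smoothness conditions. First, widening the reference lowers the spectral gap by at most the square root of the ratio of determinants, and this factor is sharp. Second, every target has a critical precision in each direction. The chain is geometrically ergodic if the precision of the reference is below it in all directions, and is not if it is above it in one direction. Hence the admissible precision matrices form a convex set up to its boundary. For log-densities with Lipschitz gradient we compute this set exactly and determine all sets that occur. We also give a strongly log-concave posterior with bounded likelihood for which geometric ergodicity fails, but holds after an arbitrarily small inflation of the prior covariance.

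## 1. Introduction

In Bayesian inference with a Gaussian prior, the posterior comes with a natural factorization into likelihood and prior. A sampling algorithm does not have to respect it. Let $\mu(\mathrm dx)=q(x)\,\mathrm dx$ be a distribution on $\mathbb R^d$, let $P$ be any symmetric positive-definite matrix, and let $\varphi_P$ be the density of $\mathcal N(0,P^{-1})$. Then
$$
\mu(\mathrm dx)=\varrho_P(x)\,\varphi_P(x)\,\mathrm dx,\qquad \varrho_P:=q/\varphi_P .
$$
We call $\mathcal N(0,P^{-1})$ the *reference* and $P$ its *precision*. For each $P$, the elliptical slice sampler of Murray, Adams and MacKay (2010) gives a different Markov chain with the same stationary distribution. This freedom is exploited by Nishihara et al. (2014) and Marco and Tokdar (2026).

Natarovskii, Rudolf and Sprungk (2021) proved geometric ergodicity when, for large $\|x\|$, the level set $\{\varrho_P\ge\varrho_P(x)\}$ contains a centered ball with radius proportional to $\|x\|$. This condition fails for logistic regression and for their "volcano density". They restore it by a *tail shift*, which replaces $P$ by $(1-\varepsilon)P$. They also suggest that convergence may depend only on the tails of $q$. This leads to our question:

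> For a fixed target, what does the set of precisions that give a geometrically ergodic sampler look like?

It is not even clear that a tail shift cannot destroy geometric ergodicity, since it changes the ellipses, the slices and the course of the shrinkage loop at once. We show that it cannot. We then show that, up to its boundary, the set in question is described by one inequality $u^TPu<\kappa(u)$ for each direction $u$. For log-densities with Lipschitz gradient we obtain a formula for $\kappa$ and a necessary and sufficient condition.

The closest earlier work, besides that of Natarovskii et al., is the following. Hasenpflug, Telezhnikov and Rudolf (2025) prove that the sampler is reversible and positive semi-definite. Marco and Tokdar (2026) extend the drift argument to an adaptive sampler under a related shape condition. For Gaussian targets they also show that an inflated reference slows mixing in high dimension. Power et al. (2024) compare hybrid with ideal slice sampling for a fixed factorization. Rudolf and Sprungk (2018) compare Metropolis proposals with different covariances for a fixed prior. For the independence Metropolis sampler the analogous question is settled by the supremum of the likelihood (Mengersen and Tweedie, 1996). We know of no earlier comparison of two elliptical slice samplers for a general target.

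Section 2 contains the algorithm and the results. Section 3 proves the two general theorems, and Section 4 treats examples. The formula for smooth targets and the sharpness statements are proved in the supplementary material.

## 2. Dependence on the Reference

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $B_R(x)$ for closed balls and $\mathbb S^{d-1}$ for the unit sphere. The set of symmetric positive-definite $d\times d$ matrices is $\mathcal P$, and $\widetilde P\preceq P$ means that $P-\widetilde P$ is positive semi-definite. The circle is $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|A|$ is the Lebesgue measure of $A$.

### 2.1. Transition Mechanism

Set
$$
p(x,w,\theta):=\cos(\theta)\,x+\sin(\theta)\,w,\qquad \Phi_P(x):=-\log q(x)-\tfrac12x^TPx ,
$$
so that $\varrho_P\propto e^{-\Phi_P}$.

We run the shrinkage procedure of Neal (2003) from all starting angles with the same random numbers. Let $\Gamma_1,\Gamma_2,\dots$ be independent and uniform on $\mathbb T$. For $a\in\mathbb T$ let $I_0(a)=\mathbb T$, and let $I_k(a)$ be the connected component of $\mathbb T\setminus\{\Gamma_1,\dots,\Gamma_k\}$ containing $a$. For an open set $S\ni a$ put
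$$
\tau_S(a):=\min\{k\ge1:\Gamma_k\in S\cap I_{k-1}(a)\}.
$$
Almost surely this is finite for all $a\in S\setminus\{\Gamma_1,\Gamma_2,\dots\}$. Indeed, the first $\Gamma_k$ that falls into the component of $S$ containing $a$ lies in $I_{k-1}(a)$.

A transition from $x$ consists of three steps.

1. Draw $W\sim\mathcal N(0,P^{-1})$ and $H\sim\mathrm{Exp}(1)$, independently of each other and of $(\Gamma_k)$.
2. Form the slice $S=\{\theta:\Phi_P(p(x,W,\theta))<\Phi_P(x)+H\}$.
3. Return $Y_x=p(x,W,\Theta)$, where $\Theta=\Gamma_{\tau_S(0)}$.

This is the usual algorithm. The level $\varrho_P(x)e^{-H}$ is uniform on $(0,\varrho_P(x))$, and $I_k(0)$ is the current bracket. Points outside the bracket have no effect, and the next point inside it is uniformly distributed there.

Denote the transition kernel by $E_P$. Its Dirichlet form and spectral gap are
$$
\mathcal E_P(f):=\frac12\iint (f(x)-f(y))^2E_P(x,\mathrm dy)\,\mu(\mathrm dx),\qquad
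\operatorname{gap}(P):=\inf_f\frac{\mathcal E_P(f)}{\operatorname{Var}_\mu(f)},
$$
where the infimum is over non-constant $f\in L^2(\mu)$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$.

### 2.2. Main Results

The following local condition is assumed throughout.

**Assumption 2.1.** The probability density $q:\mathbb R^d\to(0,\infty)$ is lower semi-continuous and bounded on compact sets.

It ensures that slices are open and that $q$ is bounded away from zero on compact sets. Every positive continuous density satisfies it.

We call $E_P$ *geometrically ergodic* if there are $\gamma<1$ and a finite function $M$ such that $\|E_P^n(x,\cdot)-\mu\|_{\rm tv}\le M(x)\gamma^n$ for all $n$ and $\mu$-almost all $x$. Our object is
$$
\mathcal G:=\{P\in\mathcal P: E_P\text{ is geometrically ergodic}\}.
$$

**Theorem 2.2.** *If $P,\widetilde P\in\mathcal P$ and $\widetilde P\preceq P$, then for all $f\in L^2(\mu)$*
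$$
\frac{\mathcal E_{\widetilde P}(f)}{\sqrt{\det\widetilde P}}\ge\frac{\mathcal E_P(f)}{\sqrt{\det P}},
\qquad\text{and hence}\qquad
\frac{\operatorname{gap}(\widetilde P)}{\sqrt{\det\widetilde P}}\ge\frac{\operatorname{gap}(P)}{\sqrt{\det P}} .
$$
*Moreover, let $\widetilde q$ be another density satisfying Assumption 2.1, with $\alpha q\le\widetilde q\le\beta q$ for constants $\alpha,\beta>0$. Then the sampler for $\widetilde q$ with precision $P$ has spectral gap at least $(\alpha/\beta)\operatorname{gap}(P)$.*

Thus a tail shift retains at least the fraction $(1-\varepsilon)^{d/2}$ of the gap, whatever the target is.

For a function $\kappa$ on $\mathbb S^{d-1}$ define the convex set
$$
\mathcal C_\kappa:=\{P\in\mathcal P:u^TPu<\kappa(u)\text{ for all }u\in\mathbb S^{d-1}\}.
$$

**Theorem 2.3.** *There is an even, lower semi-continuous function $\kappa:\mathbb S^{d-1}\to[0,\infty]$, depending only on $q$, such that*
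$$
\mathcal C_\kappa\ \subseteq\ \mathcal G\ \subseteq\ \{P\in\mathcal P:u^TPu\le\kappa(u)\text{ for all }u\in\mathbb S^{d-1}\}.
$$

We call the function constructed in the proof the *critical precision*. Unlike Theorem 2.2, this result also relates precisions that are not ordered.

**Corollary 2.4.**

1. *If $P_1,\dots,P_m\in\mathcal G$ and $P\in\mathcal P$ satisfies $u^TPu<\max_i u^TP_iu$ for all $u\in\mathbb S^{d-1}$, then $P\in\mathcal G$.*
2. *The interior of $\mathcal G$ is the convex set $\mathcal C_\kappa$, and $\mathcal G$ lies in its closure.*
3. *For $P\in\mathcal P$ let $\varepsilon_*=1-\min_u\kappa(u)/(u^TPu)$. Then $(1-\varepsilon)P$ belongs to $\mathcal G$ for $\varepsilon_*<\varepsilon<1$, and does not for $\varepsilon<\varepsilon_*$.*

For smooth targets we can be explicit. Let $U:\mathbb R^d\to\mathbb R$ have a Lipschitz continuous gradient. Call a sequence $(x_n)$ *flat in direction $u$* if $\|x_n\|\to\infty$, if $x_n/\|x_n\|$ converges to $u$ or to $-u$, and if $\nabla U(x_n)/\|x_n\|\to0$. Define
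$$
\kappa_U(u):=\inf_{(x_n)}\ \sup_{-1<c<1}\ \limsup_{n\to\infty}\frac{2\,(U(x_n)-U(cx_n))}{(1-c^2)\,\|x_n\|^2}, \tag{1}
$$
where the infimum runs over all such sequences and $\inf\emptyset=\infty$.

**Theorem 2.5.** *Suppose that $U$ has a Lipschitz continuous gradient and that $U+\log q$ is bounded. Then*
$$
\mathcal G=\mathcal C_{\kappa_U}.
$$
*Conversely, for every even, lower semi-continuous $\kappa:\mathbb S^{d-1}\to[0,\infty]$ there is a target of this kind with $\mathcal G=\mathcal C_\kappa$.*

Formula (1) reflects two ways of returning from the tails. Where $\|\nabla U(x)\|$ is of order $\|x\|$, steps of length about $1/\|x\|$ suffice, for any reference. Elsewhere the chain has to jump to a point near $cx$, and it can do so only if the reference is wide enough.

**Remark 2.6.** For $d\ge2$ the factor $(\det\widetilde P/\det P)^{1/2}$ in Theorem 2.2 cannot be replaced by a larger function of the ratio of determinants (Section C). Boundary points in Theorem 2.3 may or may not belong to $\mathcal G$ (Sections 4.3 and 4.4). A reference with a fixed non-zero mean is covered by translating the target. Since (1) is unchanged by translations of $U$, the mean is irrelevant in Theorem 2.5. Unlike Natarovskii et al. (2021), we do not identify the prefactor $M(x)$.

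## 3. Detailed Analysis

### 3.1. Strategy of Proof

We use the following known facts.

**Proposition 3.1.** *For every $P\in\mathcal P$:*

- *(a) $E_P$ is reversible with respect to $\mu$ and positive semi-definite on $L^2(\mu)$. In particular, $\mathcal E_P(f)\le\|f\|_\mu^2$.*
- *(b) For each ball $B$ there is $\epsilon>0$ with $E_P(x,A)\ge\epsilon\,\mu(A\cap B)$ for all $x\in B$ and all Borel sets $A$.*
- *(c) $P\in\mathcal G$ if and only if $\operatorname{gap}(P)>0$.*
- *(d) If $\liminf_{\|x\|\to\infty}E_P(x,B_{\|x\|/2}(0))>0$, then $P\in\mathcal G$.*

Part (a) is due to Hasenpflug et al. (2025). Part (b) is Lemma 3.4 of Natarovskii et al. (2021), since $q$ is bounded on $B$. Part (d) follows from (b) and their Propositions 3.1 and 3.2. By (b) the chain is irreducible and aperiodic. For such reversible chains, geometric ergodicity is equivalent to an absolute spectral gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). Together with (a) this gives (c).

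The proof has three steps. We first show that the Dirichlet form of the shrinkage procedure increases with the slice, which allows us to compare two samplers ellipse by ellipse. We then show that positivity of the gap can be checked separately in narrow cones at infinity. Finally, in a narrow cone around $u$, the comparison requires only an inequality between the numbers $u^TPu$ and $u^T\widetilde Pu$.

### 3.2. Monotonicity of Shrinkage

For open $S\subseteq\mathbb T$ and bounded measurable $g:\mathbb T\to\mathbb R$ let
$$
D(S,g):=\frac12\int_S\mathbb E\big[(g(a)-g(\Gamma_{\tau_S(a)}))^2\big]\,\mathrm da .
$$
The reversibility proofs of Neal (2003) and Hasenpflug et al. (2025) use that the starting point and the accepted point share their brackets. We turn this observation into a random partition of $S$, and couple the partitions of different slices.

**Lemma 3.2.** *If $S\subseteq S'$ are open, then $D(S,g)\le D(S',g)\le\int_{S'}g^2$.*

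*Proof.* For $a\in S\setminus\{\Gamma_1,\Gamma_2,\dots\}$ define the open *cell*
$$
Z_S(a):=S\cap I_{\tau_S(a)-1}(a).
$$
If $b\in Z_S(a)$, then $I_k(b)=I_k(a)$ for all $k<\tau_S(a)$. Hence $\tau_S(b)=\tau_S(a)$ and $Z_S(b)=Z_S(a)$. So the cells form a countable partition $\Pi_S$ of $S$, up to a countable set.

Fix $a$. The event $\{\tau_S(a)\ge k\}$ and the set $I_{k-1}(a)$ are determined by $\Gamma_1,\dots,\Gamma_{k-1}$. Given these variables and $\tau_S(a)=k$, the point $\Gamma_k$ is therefore uniform on $Z_S(a)$. By Fubini's theorem,
$$
D(S,g)=\mathbb E\sum_{Z\in\Pi_S}v(Z), \tag{2}
$$
where
$$
v(Z):=\frac1{2|Z|}\int_Z\int_Z(g(a)-g(b))^2\,\mathrm da\,\mathrm db=\min_{m\in\mathbb R}\int_Z(g-m)^2 .
$$
Choosing $m=0$ gives the upper bound.

For $a\in S\subseteq S'$ we have $\tau_{S'}(a)\le\tau_S(a)$, so that $Z_S(a)\subseteq Z_{S'}(a)$. Thus each cell of $\Pi_S$ lies in a cell $Z'$ of $\Pi_{S'}$. If $m'$ is the mean of $g$ on $Z'$, then
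$$
\sum_{Z\in\Pi_S,\ Z\subseteq Z'}v(Z)\le\sum_{Z\in\Pi_S,\ Z\subseteq Z'}\int_Z(g-m')^2\le v(Z').
$$
Summing over $Z'$ and using (2) completes the proof. ∎

We now lift the lemma to $\mathbb R^{2d}$. The decomposition of the Dirichlet form into slices is as in Power et al. (2024). For $z=(x,w)$ let
$$
T_\theta z:=(x_\theta,w_\theta):=(\cos(\theta)x+\sin(\theta)w,\ \cos(\theta)w-\sin(\theta)x).
$$
The maps $T_\theta$ form a group. They preserve Lebesgue measure and the quantity $x^TPx+w^TPw$.

**Proposition 3.3.** *Let $\mathcal E$ and $\widetilde{\mathcal E}$ be the Dirichlet forms of the samplers for $(q,P)$ and $(\widetilde q,\widetilde P)$. Put $h(x,w)=q(x)\varphi_P(w)$ and $\widetilde h(x,w)=\widetilde q(x)\varphi_{\widetilde P}(w)$. Suppose that $\widetilde h\ge c\,h$, with $c>0$, outside a Borel set $N$ that is invariant under all $T_\theta$. Then for every measurable $f:\mathbb R^d\to\mathbb R$*
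$$
\mathcal E(f)\le c^{-1}\,\widetilde{\mathcal E}(f)+\int_Nf(x)^2h(x,w)\,\mathrm dx\,\mathrm dw .
$$

*Proof.* By truncation and monotone convergence we may assume that $f$ is bounded. Let $g_z(\theta)=f(x_\theta)$ and $S_h(z,t)=\{\theta:h(T_\theta z)>t\}$.

We have $h(T_\theta z)/h(z)=\varrho_P(x_\theta)/\varrho_P(x)$. So the slice used by the algorithm at $z=(x,W)$ is $S_h(z,t)$ with $t=h(z)e^{-H}$. If $x$ is drawn from $\mu$, then $(z,t)$ is uniformly distributed under the graph of $h$. Consequently,
$$
\mathcal E(f)=\int_{\mathbb R^{2d}}\int_0^\infty\psi(z,t,0)\,\mathrm dt\,\mathrm dz .
$$
Here, with $S=S_h(z,t)$, we set $\psi(z,t,a)=\frac12\mathbb E[(g_z(a)-g_z(\Gamma_{\tau_S(a)}))^2]$ for $a\in S$, and $\psi(z,t,a)=0$ otherwise.

The law of $(\Gamma_k)$ is rotation invariant, so $\psi(T_az,t,0)=\psi(z,t,a)$. Substituting $T_az$ for $z$ and averaging over $a$ yields
$$
\mathcal E(f)=\int_{\mathbb R^{2d}}e_h(z)\,\mathrm dz,\qquad e_h(z):=\frac1{2\pi}\int_0^\infty D(S_h(z,t),g_z)\,\mathrm dt .
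$$
The same formula holds for $\widetilde{\mathcal E}$ and $\widetilde h$.

For $z\notin N$ the whole orbit of $z$ avoids $N$, so $S_h(z,t)\subseteq S_{\widetilde h}(z,ct)$. Lemma 3.2 then gives $e_h(z)\le c^{-1}e_{\widetilde h}(z)$. For $z\in N$, the upper bound in the lemma gives
$$
e_h(z)\le\frac1{2\pi}\int_{\mathbb T}f(x_\theta)^2\,h(T_\theta z)\,\mathrm d\theta .
$$
By invariance, the integral of the right-hand side over $N$ equals $\int_Nf^2h$. ∎

### 3.3. Localization in Cones

Far from the origin the ellipses are thin, so that a transition nearly preserves the line through the current state. To make this precise we need a bound on the accepted angle.

**Lemma 3.4.** *If $F\subseteq\mathbb T\setminus(-\pi/4,\pi/4)$ is a Borel set, then $\mathbb P(\Theta\in F\mid W,H)\le3|F|$. In particular, $\mathbb P(|\cos\Theta|<1/A)\le6\pi/A$ for $A\ge2$.*

*Proof.* A point $\theta\in F$ lies in $I_{k-1}(0)$ only if one of the two arcs from $0$ to $\theta$ contains none of $\Gamma_1,\dots,\Gamma_{k-1}$. This has probability at most $2(7/8)^{k-1}$. Therefore
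$$
\mathbb P(\Theta\in F\mid W,H)\le\sum_{k\ge1}\mathbb P(\Gamma_k\in F\cap I_{k-1}(0))\le\frac{16|F|}{2\pi}\le3|F| .
$$
The set $\{|\cos\theta|<1/A\}$ has measure at most $2\pi/A$. ∎

We say that $E_P$ *escapes from* a Borel set $G\subseteq\mathbb R^d$ if there is $\lambda>0$ such that $\mathcal E_P(f)\ge\lambda\|f\|_\mu^2$ for all $f\in L^2(\mu)$ vanishing outside $G$. For $u\in\mathbb S^{d-1}$ and $r>0$ define
$$
V(u,r):=\{v\in\mathbb S^{d-1}:\min(\|v-u\|,\|v+u\|)<r\},
$$
$$
\mathcal K(u,r):=\{x:\|x\|>1/r,\ x/\|x\|\in V(u,r)\}.
$$
Let $O_P$ be the set of all $u$ such that $E_P$ escapes from $\mathcal K(u,r)$ for some $r>0$. This set is symmetric. It is also open, since $\mathcal K(v,r/2)\subseteq\mathcal K(u,r)$ for $\|v-u\|<r/2$.

The next lemma adapts to our chain the localization of the essential spectrum of Schrödinger operators (Persson, 1960; Agmon, 1982).

**Lemma 3.5.** *The following are equivalent:*

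- *(i) $\operatorname{gap}(P)>0$;*
- *(ii) $O_P=\mathbb S^{d-1}$;*
- *(iii) $E_P$ escapes from $B_R(0)^c$ for some $R>0$.*

*Proof.* (i)⇒(ii). By the Cauchy–Schwarz inequality,
$$
\operatorname{Var}_\mu(f)\ge\mu(\{f=0\})\,\|f\|_\mu^2 . \tag{3}
$$
So $E_P$ escapes from $B_1(0)^c$, which contains every $\mathcal K(u,1)$.

(ii)⇒(iii). By compactness there are finitely many pairs $(u_j,r_j)$, $1\le j\le m$, such that the sets $V(u_j,r_j/2)$ cover the sphere and $E_P$ escapes from each $\mathcal K(u_j,r_j)$. Let $\lambda>0$ be a common constant. Choose even continuous functions $\chi_j:\mathbb S^{d-1}\to[0,1]$ that equal $1$ on $V(u_j,r_j/2)$ and vanish outside $V(u_j,r_j)$. Extend them by $\chi_j(x)=\chi_j(x/\|x\|)$ and $\chi_j(0)=0$.

We claim that
$$
\omega(x):=\sum_j\mathbb E\big[(\chi_j(x)-\chi_j(Y_x))^2\big]\longrightarrow0\qquad\text{as }\|x\|\to\infty .
$$
On the event $\{|\cos\Theta|\ge1/A,\ \|W\|\le A\}$ we have
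$$
\chi_j(Y_x)=\chi_j\Big(\frac{x}{\|x\|}+\tan(\Theta)\frac{W}{\|x\|}\Big),
$$
and the second summand has norm at most $A^2/\|x\|$. Uniform continuity and Lemma 3.4 give $\limsup\omega\le m\,(6\pi/A+\mathbb P(\|W\|>A))$. Letting $A\to\infty$ proves the claim.

Choose $R\ge\max_j1/r_j$ such that $\omega\le\lambda/2$ outside $B_R(0)$, and let $f$ vanish on $B_R(0)$. Using
$$
\chi_j(x)f(x)-\chi_j(y)f(y)=\chi_j(y)(f(x)-f(y))+f(x)(\chi_j(x)-\chi_j(y)),
$$
we obtain
$$
\lambda\|f\|_\mu^2\le\lambda\sum_j\|\chi_jf\|_\mu^2\le\sum_j\mathcal E_P(\chi_jf)\le2m\,\mathcal E_P(f)+\int f^2\omega\,\mathrm d\mu .
$$
The last term is at most $\frac\lambda2\|f\|_\mu^2$, and (iii) follows.

(iii)⇒(i). Let $B=B_R(0)$ and $f\in L^2(\mu)$. After adding a constant we may assume $\int_Bf\,\mathrm d\mu=0$. Proposition 3.1(b) gives
$$
\mathcal E_P(f)\ge\frac\epsilon2\int_B\int_B(f(x)-f(y))^2\mu(\mathrm dy)\mu(\mathrm dx)=\epsilon\,\mu(B)\,\|f1_B\|_\mu^2 .
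$$
By (iii) and Proposition 3.1(a),
$$
\lambda\|f1_{B^c}\|_\mu^2\le\mathcal E_P(f-f1_B)\le2\mathcal E_P(f)+2\|f1_B\|_\mu^2 .
$$
Hence $\operatorname{Var}_\mu(f)\le\|f\|_\mu^2\le C\mathcal E_P(f)$, with $C$ independent of $f$. ∎

Within a cone, only one value of the quadratic form matters.

**Lemma 3.6.** *If $u\in O_P$ and $\widetilde P\in\mathcal P$ satisfies $u^T\widetilde Pu<u^TPu$, then $u\in O_{\widetilde P}$.*

*Proof.* Put $Q=P-\widetilde P$, which may be indefinite. Choose $r,\delta,\lambda>0$ such that $x^TQx\ge\delta\|x\|^2$ on $\mathcal K=\mathcal K(u,r)$, and such that $E_P$ escapes from $\mathcal K$ with constant $\lambda$. Choose $A$ with $\mathbb P(\|W\|>A)\le\lambda/2$ for $W\sim\mathcal N(0,P^{-1})$.

Let $x\in\mathcal K$, $\|w\|\le A$ and $\theta\in\mathbb T$. With $s=|\sin\theta|\,\|x\|$ we have
$$
w_\theta^TQw_\theta\ge\delta s^2-2\|Q\|As-\|Q\|A^2\ge-k, \tag{4}
$$
where the constant $k$ does not depend on $x$, $w$ or $\theta$. The set $N=\{(x,w):\min_\theta w_\theta^TQw_\theta<-k\}$ is open and invariant. Outside $N$,
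$$
\frac{\varphi_{\widetilde P}(w)}{\varphi_P(w)}\ge c:=\Big(\frac{\det\widetilde P}{\det P}\Big)^{1/2}e^{-k/2}.
$$
By (4), if $(x,w)\in N$ and $x\in\mathcal K$, then $\|w\|>A$. For $f$ vanishing outside $\mathcal K$, Proposition 3.3 therefore gives
$$
\lambda\|f\|_\mu^2\le\mathcal E_P(f)\le c^{-1}\mathcal E_{\widetilde P}(f)+\tfrac\lambda2\|f\|_\mu^2 .
$$
So $E_{\widetilde P}$ escapes from $\mathcal K$. ∎

### 3.4. Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* If $\widetilde P\preceq P$, then $\varphi_{\widetilde P}\ge(\det\widetilde P/\det P)^{1/2}\varphi_P$. The first claim is thus Proposition 3.3 with $N=\emptyset$. For the second claim, the same proposition gives $\widetilde{\mathcal E}(f)\ge\alpha\,\mathcal E(f)$. On the other hand, $\min_m\int(f-m)^2\widetilde q\le\beta\operatorname{Var}_\mu(f)$. ∎

*Proof of Theorem 2.3.* Define
$$
\kappa(u):=\sup_{P\in\mathcal P}\ (u^TPu)\,1_{O_P}(u).
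$$
Each $O_P$ is open and symmetric. So $\kappa$ is a supremum of even, lower semi-continuous functions, and has the same properties.

If $P\in\mathcal G$, then $O_P=\mathbb S^{d-1}$ by Lemma 3.5, and so $u^TPu\le\kappa(u)$ for all $u$. If $P\in\mathcal C_\kappa$, then for each $u$ there is $P'$ with $u\in O_{P'}$ and $u^TPu<u^TP'u$. Lemma 3.6 gives $u\in O_P$. By Lemma 3.5 we conclude $P\in\mathcal G$. ∎

*Proof of Corollary 2.4.* Parts 1 and 3 follow directly from Theorem 2.3. For part 2, the set $\mathcal C_\kappa$ is open, because a positive lower semi-continuous function on the sphere has a positive infimum. If $P\in\mathcal G$, then $sP\in\mathcal C_\kappa$ for all $s\in(0,1)$, so $P$ lies in the closure of $\mathcal C_\kappa$. If $P$ is an interior point of $\mathcal G$, then $P/s\in\mathcal G$ for some $s<1$, so $P\in\mathcal C_\kappa$. ∎

## 4. Illustrative Examples

### 4.1. Gaussian Posterior, Volcano Density and Logistic Regression

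If $\liminf_{\|x\|\to\infty}\|\nabla U(x)\|/\|x\|>0$ in Theorem 2.5, then there are no flat sequences, and $\mathcal G=\mathcal P$. This covers the following targets from Natarovskii et al. (2021).

- **Gaussian targets.** The sampler is geometrically ergodic even when the reference is much narrower than the target.
- **The volcano density** $q\propto\exp(\|x\|-\|x\|^2/2)$. Take $U(x)=\|x\|^2/2-\sqrt{1+\|x\|^2}$.
- **Logistic regression** with a Gaussian prior. The log-likelihood has bounded gradient and bounded Hessian.

In particular, neither of the last two examples needs a tail shift.

### 4.2. Bounded Likelihoods

For bounded smooth likelihoods, no condition on the level sets is needed.

**Proposition 4.1.** *Let $q\propto e^{-\Phi}\varphi_P$, where $\Phi$ is bounded below and $\nabla\Phi$ is Lipschitz continuous. Then $P\in\mathcal G$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla\Phi$. Evaluating $\Phi$ at $x-\nabla\Phi(x)/L$ shows that $\|\nabla\Phi(x)\|^2\le2L(\Phi(x)-\inf\Phi)$. Put $U=\Phi+\frac12x^TPx$. Along a flat sequence in direction $u$ we have $\|\nabla\Phi(x_n)\|/\|x_n\|\to\|Pu\|$. Taking $c=0$ in (1) gives
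$$
\kappa_U(u)\ge u^TPu+\|Pu\|^2/L>u^TPu ,
$$
and Theorem 2.5 applies. ∎

### 4.3. A Log-concave Posterior That Needs a Tail Shift

Smoothness in Proposition 4.1 cannot be replaced by log-concavity of the target. Our example has a narrowing ridge, a device known from the random walk Metropolis algorithm (Roberts and Tweedie, 1996). For $x=(a,b)\in\mathbb R^2$ let
$$
\Phi(a,b):=\sup_{t\ge0}\Big(t^{3/2}|b|-\tfrac14(t-|a|)^2\Big),\qquad U:=\Phi+\tfrac12\|x\|^2,\qquad q\propto e^{-U}.
$$

**Proposition 4.2.** *The function $U$ is strongly convex, the likelihood $e^{-\Phi}$ is bounded by $1$, and $\mathcal G=\{P\in\mathcal P:P_{11}<1\}$. In particular, the sampler with prior $\mathcal N(0,I)$ is not geometrically ergodic, whereas every tail shift of it is.*

*Proof.* We first note that
$$
\max\big\{|a|^{3/2}|b|,\ \tfrac34b^4\big\}\le\Phi(a,b)\le\sqrt2\,|a|^{3/2}|b|+27b^4 . \tag{5}
$$
For the lower bound take $t=|a|$ and $t=|a|+b^2$. For the upper bound use $t^{3/2}\le\sqrt2(|a|^{3/2}+s^{3/2})$ with $s=|t-|a||$, and maximize over $s$. Strong convexity follows from
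$$
U(a,b)=\tfrac14a^2+\tfrac12b^2+\sup_{t\ge0}\big(t^{3/2}|b|+\tfrac12t|a|-\tfrac14t^2\big).
$$
Below we drop the normalizing constant and write $\Phi_P=U-\frac12x^TPx$.

*The case $P_{11}<1$.* Since $U\ge\frac12a^2+\frac34b^4$, there are $\eta\in(0,1/4)$ and $C$ with $\Phi_P\ge2\eta U-C$. Let $0\le\cos\theta\le\eta$, $\|w\|\le1$ and $y=p(x,w,\theta)$. Then $y$ is a convex combination of $x$, with weight $\cos\theta$, and a point of $B_2(0)$. For large $\|x\|$ it follows that
$$
\Phi_P(y)\le U(y)\le\eta U(x)+\max_{B_2(0)}U\le\Phi_P(x),
$$
and also $\|y\|\le\|x\|/2$. Such a first proposal is accepted, so Proposition 3.1(d) applies.

*The case $P_{11}=1$.* By (5), $|\Phi_P-\Phi|\le C(|ab|+b^2)\le\frac12\Phi+C'$. For large $R$ let
$$
G=\{|a-R|\le1/R\},\qquad f(a,b)=(1-R|a-R|)_+ .
$$
By (5), the marginal density of $a$ on $[R-1/R,R+1/R]$ lies between two constant multiples of $R^{-3/2}e^{-R^2/2}$. Hence, with constants independent of $R$ and $A$,
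$$
\|f\|_\mu^2\ge c\,\mu(G),\qquad \mu\big(G\cap\{|b|>AR^{-3/2}\}\big)\le Ce^{-A/2}\mu(G).
$$

Fix $A\ge2$ and let $x\in G$ with $|b|\le AR^{-3/2}$. Consider the event
$$
H\le A,\qquad \|W\|\le A,\qquad |W_2|\ge1/A,\qquad|\cos\Theta|\ge1/A .
$$
By Lemma 3.4 its probability tends to one as $A\to\infty$, uniformly in $x$. On this event write $Y_x=(a',b')$. In the following estimates $R\to\infty$, and constants depend on $A$.

We have $\Phi(x)=O(1)$, hence $\Phi(Y_x)=O(1)$. Since $|a'|\ge R/(2A)$, the bound (5) gives $b'=O(R^{-3/2})$. From $\sin(\Theta)W_2=b'-b\cos\Theta$ we get $\sin\Theta=O(R^{-3/2})$. By Lemma 3.4, the probability that this happens with $\cos\Theta<0$ is $O(R^{-3/2})$. If $\cos\Theta>0$, then $a'-a=O(R^{-3/2})$, and so $(f(Y_x)-f(x))^2=O(1/R)$.

By reversibility, $\mathcal E_P(f)\le\int_G\mathbb E[(f(Y_x)-f(x))^2]\,\mu(\mathrm dx)$. Letting $R\to\infty$ and then $A\to\infty$ shows that $\mathcal E_P(f)/\|f\|_\mu^2\to0$. By (3), $\operatorname{gap}(P)=0$.

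*The case $P_{11}>1$.* This follows from the previous case and Theorem 2.2, since $P/P_{11}\preceq P$. ∎

Thus the tails of $q$ alone do not decide geometric ergodicity, even for strongly log-concave targets.

### 4.4. A Boundary Point That Belongs to $\mathcal G$

In all examples so far, $\mathcal G$ is open. This is not always so.

**Example 4.3.** Let $d=1$ and $q\propto\varrho\,\varphi_1$. Here $\varrho=1/j$ on $F_j=\{\frac12\le|x-4^j|\le1\}$ for $j\ge1$, and $\varrho=1$ elsewhere. We show that $\mathcal G=(0,1]$.

Let $P=1$ and let $|x|$ be large. A first proposal with $|\cos\theta|\le1/4$ and $|w|\le1$ lies in $B_{|x|/2}(0)$. On these angles $|\partial_\theta p(x,w,\theta)|\ge|x|/2$, so such a proposal falls into $\bigcup_jF_j$ with probability $O(\log|x|/|x|)$. Otherwise it is accepted. By Proposition 3.1(d) and Theorem 2.2, $(0,1]\subseteq\mathcal G$.

Now let $P=1+s$ with $s>0$, and let $x\in G_j=\{|x-4^j|<\frac12\}$. If $H\le A$ and $|W|\le A$, then
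$$
Y_x^2\le x^2+A^2,\qquad -\log\varrho(Y_x)+\tfrac s2(x^2-Y_x^2)<A .
$$
For large $j$ this forces $Y_x\notin F_j$ and $|Y_x|=x+O(4^{-j})$. So either $Y_x\in G_j$, or $\Theta$ is within $o(1)$ of $\pi$. Using Lemma 3.4 and letting $A\to\infty$, we get $\mathcal E_P(1_{G_j})=o(\mu(G_j))$. Hence $\operatorname{gap}(P)=0$.

## 5. Conclusion

Geometric ergodicity of elliptical slice sampling does depend on how the target is split into reference and likelihood, but in a restricted way. It survives every widening of the reference. Apart from boundary cases, it is decided by comparing $u^TPu$ with a critical precision in each direction $u$. For log-densities with Lipschitz gradient the resulting criterion is explicit and exact. We leave open whether the critical precision is independent of the mean of the reference for all targets satisfying Assumption 2.1.

## References

Agmon, S. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

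Hasenpflug, M., Telezhnikov, V. and Rudolf, D. Reversibility of elliptical slice sampling revisited. *Bernoulli*, 2025. arXiv:2301.02426.

Holley, R. and Stroock, D. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

Marco, N. and Tokdar, S. T. Adaptive generalized elliptical slice sampling. arXiv:2605.21659, 2026.

Mengersen, K. L. and Tweedie, R. L. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24, 1996.

Murray, I., Adams, R. P. and MacKay, D. J. C. Elliptical slice sampling. *AISTATS*, 2010.

Natarovskii, V., Rudolf, D. and Sprungk, B. Geometric convergence of elliptical slice sampling. *ICML*, 2021. arXiv:2105.03308.

Neal, R. M. Slice sampling. *Ann. Statist.* 31, 2003.

Nishihara, R., Murray, I. and Adams, R. P. Parallel MCMC with generalized elliptical slice sampling. *J. Mach. Learn. Res.* 15, 2014.

Persson, A. Bounds for the discrete part of the spectrum of a semi-bounded Schrödinger operator. *Math. Scand.* 8, 1960.

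Power, S., Rudolf, D., Sprungk, B. and Wang, A. Q. Weak Poincaré inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678, 2024.

Roberts, G. O. and Rosenthal, J. S. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 1997.

Roberts, G. O. and Tweedie, R. L. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83, 1996.

Roberts, G. O. and Tweedie, R. L. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* 38A, 2001.

Rudolf, D. and Sprungk, B. On a generalization of the preconditioned Crank–Nicolson Metropolis algorithm. *Found. Comput. Math.* 18, 2018.

# Supplementary Material

## A. The Criterion for Smooth Targets

We prove the first part of Theorem 2.5. The second claim of Theorem 2.2, an analogue of the perturbation lemma of Holley and Stroock (1987), allows us to assume $q=e^{-U}$.

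Fix $P$ and write $\Phi=\Phi_P=U-\frac12x^TPx$. Choose $L\ge1$ such that $\nabla U$ and $\nabla\Phi$ are both $L$-Lipschitz and bounded in norm by $L(1+\|x\|)$. Define
$$
\Delta(x):=\frac{\|\nabla U(x)\|}{\|x\|}+\max_{|c|\le1}\Psi_x(c),\qquad\Psi_x(c):=\frac{\Phi(x)-\Phi(cx)}{\|x\|^2}.
$$
Both terms of $\Delta$ are non-negative. For $\|x\|\ge1$ the function $\Psi_x$ is $2L$-Lipschitz on $[-1,1]$. The claim $\mathcal G=\mathcal C_{\kappa_U}$ follows from the next three lemmas.

**Lemma A.1.** *$P\in\mathcal C_{\kappa_U}$ if and only if $\liminf_{\|x\|\to\infty}\Delta(x)>0$.*

*Proof.* The quotient in (1) equals
$$
\frac{x_n^TPx_n}{\|x_n\|^2}+\frac{2\Psi_{x_n}(c)}{1-c^2}.
$$
If $\|x_n\|\to\infty$ and $\Delta(x_n)\to0$, then a subsequence is flat in some direction $u$. The displayed expression shows that $\kappa_U(u)\le u^TPu$.

Conversely, suppose $\kappa_U(u)\le u^TPu$ and let $\eta>0$. There is a flat sequence with $\limsup_n\Psi_{x_n}(c)\le\eta$ for all $|c|<1$. By the uniform Lipschitz bound, $\limsup_n\Delta(x_n)\le\eta$. ∎

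**Lemma A.2.** *If $\liminf_{\|x\|\to\infty}\Delta(x)>0$, then $\operatorname{gap}(P)>0$.*

*Proof.* Choose $\delta>0$ and $R\ge1$ with $\Delta\ge2\delta$ outside $B_R(0)$. We will enlarge $R$ finitely many times. Split $B_R(0)^c$ into the set $X_1$ on which $\|\nabla U(x)\|\ge\delta\|x\|$ and the remainder $X_2$. For $i=1,2$ we construct probability kernels $K_i(x,\cdot)$, $x\in X_i$, such that
$$
\int_{X_i}K_i(x,\cdot)\,\mu(\mathrm dx)\le\tfrac18\,\mu, \tag{6}
$$
$$
\int_{X_i}\int(f(x)-f(y))^2K_i(x,\mathrm dy)\,\mu(\mathrm dx)\le C\,\mathcal E_P(f)\quad\text{for all }f\in L^2(\mu). \tag{7}
$$
This suffices. For $f$ vanishing on $B_R(0)$, integrating $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ gives $\|f\|_\mu^2\le4C\mathcal E_P(f)+\frac12\|f\|_\mu^2$. Then Lemma 3.5 applies.

*Short steps.* For $x\in X_1$ let $K_1(x,\cdot)$ be uniform on the ball $D_x$ with radius $1/\|x\|$ and center
$$
x-\frac r{\|x\|}\frac{\nabla U(x)}{\|\nabla U(x)\|}.
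$$
Here $r>1$ is fixed so large that $e^{1-\delta(r-1)}(4r+4)^d\le1/8$.

For large $R$, every $y\in D_x$ satisfies
$$
U(y)\le U(x)-\delta(r-1)+1,\qquad \|y\|/2\le\|x\|\le2\|y\| .
$$
In particular $\|x-y\|\le2(r+1)/\|y\|$. The left-hand side of (6) therefore has density at $y$ at most
$$
q(y)\,e^{1-\delta(r-1)}\,(2\|y\|)^d\Big(\frac{2(r+1)}{\|y\|}\Big)^d\le\frac{q(y)}8 .
$$

For (7) we pass to a narrow reference. Let $m=\max\{8(L+1),\|P\|\}$. By Theorem 2.2, $\mathcal E_{mI}$ is at most a constant multiple of $\mathcal E_P$. It is thus enough to find $c_1>0$ with $E_{mI}(x,\cdot)\ge c_1K_1(x,\cdot)$ on $X_1$.

Put $A=2r+4$ and assume $R\ge A+1$. Let $\|w\|\le A$, $|\theta|\le\pi/2$, $y=p(x,w,\theta)$ and $s=|\theta|\,\|x\|$. We have $\|y-x\|\le\theta^2\|x\|/2+A|\theta|$, and $\|\nabla U\|\le2L\|x\|$ on the segment from $x$ to $y$. Hence
$$
|U(y)-U(x)|\le Ls^2+2LAs .
$$
Moreover, $\|x\|^2-\|y\|^2$ differs from $\sin^2(\theta)\|x\|^2\in[s^2/4,s^2]$ by at most $A^2+2As$. So for some $C_1>0$ independent of $x$, $w$ and $\theta$,
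$$
s^2-C_1(1+s)\le\Phi_{mI}(y)-\Phi_{mI}(x)\le C_1(1+s^2).
$$
Consider the event $\{\|W\|\le A,\ 5C_1<H<5C_1+1\}$. On it, the slice $S$ of the sampler $E_{mI}$ satisfies, for a constant $s_0\ge2$,
$$
J_0:=\Big[\frac1{\|x\|},\frac2{\|x\|}\Big]\ \subseteq\ S\cap\Big[-\frac\pi2,\frac\pi2\Big]\ \subseteq\ J:=\Big[-\frac{s_0}{\|x\|},\frac{s_0}{\|x\|}\Big].
$$
For large $R$ we have $J\subseteq(-\pi/4,\pi/4)$.

With probability $1/64$ we have $\Gamma_1\in(\pi/4,\pi/2)$ and $\Gamma_2\in(-\pi/2,-\pi/4)$. Both points are then rejected, and nothing is accepted before the first $\Gamma_k$ that falls into $J$. This point is uniform on $J$ and lies in the current bracket, so it is accepted if it lies in $J_0$. Therefore, given $(W,H)$ in the above event, $\Theta$ has density at least $\|x\|/(128s_0)$ on $J_0$.

Finally let $\theta\in J_0$ and $y\in D_x$. The vector $w=(y-\cos(\theta)x)/\sin\theta$ has norm at most $2(r+1)+2=A$. So on $\{\|W\|\le A\}$, the variable $p(x,W,\theta)$ has density at least
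$$
(\|x\|/2)^d\min_{B_A(0)}\varphi_{mI}
$$
at $y$. Integrating over $\theta\in J_0$ and $H$ gives $E_{mI}(x,\cdot)\ge c_1K_1(x,\cdot)$.

*Long steps.* For $x\in X_2$ we have $\max_c\Psi_x(c)\ge\delta$. Let $\eta=\min\{\delta/(8L),1\}$. By the Lipschitz bound on $\Psi_x$, the set
$$
F_x:=\{\theta\in[\eta,\pi-\eta]:\Psi_x(\cos\theta)\ge\delta/2\}
$$
has measure at least $\eta$. Let $K_2(x,\cdot)$ be the law of $y=p(x,w,\theta)$, where $w$ and $\theta$ are independent and uniform on $B_1(0)$ and $F_x$. Its density is bounded uniformly in $x$, because $\sin\theta\ge\sin\eta$.

For large $R$, each such $y$ satisfies $\Phi(y)\le\Phi(x)-\delta\|x\|^2/4$. It is therefore accepted as a first proposal. Hence $E_P(x,\cdot)\ge c_2K_2(x,\cdot)$ for a constant $c_2>0$, which gives (7).

Since $y^TPy\le x^TPx+w^TPw$, we also have $U(y)\le U(x)-\delta\|x\|^2/4+\|P\|/2$. So the left-hand side of (6) has density at most a constant times
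$$
q(y)\int_{\|x\|>R}e^{-\delta\|x\|^2/4}\,\mathrm dx .
$$
This gives (6) for large $R$. ∎

**Lemma A.3.** *If $\liminf_{\|x\|\to\infty}\Delta(x)=0$, then $\operatorname{gap}(P)=0$.*

*Proof.* Let $R_n=\|x_n\|\to\infty$ and $\Delta(x_n)\to0$. Let $\lambda$ be the smallest eigenvalue of $P$, and fix $0<\delta<\min\{1,\lambda/(16L)\}$. We place a test function slightly beyond $x_n$. Set
$$
z_n=(1+\delta)x_n,\qquad r_n=\frac1{\delta R_n},\qquad D_n=B_{r_n}(z_n),\qquad f_n(x)=\Big(1-\frac{\|x-z_n\|}{r_n}\Big)_+ .
$$
The estimates below hold for large $n$, uniformly in $x\in D_n$.

We have $R_n\le\|x\|\le2R_n$ and $\|\nabla U(x)\|\le2L\delta R_n$. So $U$ oscillates by at most $4L$ on $D_n$, and $\|f_n\|_\mu^2\ge c_0\,\mu(D_n)$ with $c_0=2^{-d-2}e^{-4L}$. Reversibility and (3) give
$$
c_0\,\mu(D_n^c)\operatorname{gap}(P)\le\sup_{x\in D_n}\mathbb E\min\big\{1,\ \delta^2R_n^2\|Y_x-x\|^2\big\}. \tag{8}
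$$
From $\nabla\Phi(x)=\nabla U(x)-Px$ and Taylor's formula at $x_n$ we also get
$$
\langle\nabla\Phi(x),x\rangle\le-\tfrac\lambda2R_n^2,\qquad\Phi(x)\le\Phi(x_n)-\tfrac{\delta\lambda}2R_n^2 . \tag{9}
$$

Fix $A>0$ and suppose that $H\le A$ and $\|w\|\le A$. We consider $y=p(x,w,\theta)$ for three ranges of $\theta$.

*Range 1: $|\cos\theta|\le1/(1+\delta)$.* Then $\|y-cx_n\|\le r_n+A$ with $c=(1+\delta)\cos\theta\in[-1,1]$. Since $\Delta(x_n)\to0$, we have $\Phi(y)\ge\Phi(x_n)-o(R_n^2)$, uniformly in $\theta$ and $w$. By (9), $\theta$ is not in the slice.

*Range 2: $\cos\theta>1/(1+\delta)$.* Put $b=1-\cos\theta<\delta$. Then $y-x=-bx+\sin(\theta)w$ and $|\sin\theta|\le\sqrt{2b}$. Taylor's formula at $x$ and (9) give
$$
\begin{aligned}
\Phi(y)-\Phi(x)&\ge\tfrac\lambda2bR_n^2-3LAR_n\sqrt{2b}-4Lb^2R_n^2-LA^2\\
&\ge\tfrac\lambda4bR_n^2-3LAR_n\sqrt{2b}-LA^2 .
\end{aligned}
$$
If $\theta$ is in the slice, then the left-hand side is at most $A$, which bounds $\sqrt b\,R_n$. It follows that $\|y-x\|\le2bR_n+A\sqrt{2b}\le C_A/R_n$, where $C_A$ depends on neither $\delta$ nor $n$.

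*Range 3: $\cos\theta<-1/(1+\delta)$.* These angles form an arc around $\pi$ of length at most $5\sqrt\delta$. By Lemma 3.4, it contains $\Theta$ with probability at most $15\sqrt\delta$.

Inserting the three cases into (8) and letting $n\to\infty$ yields
$$
c_0\operatorname{gap}(P)\le\delta^2C_A^2+15\sqrt\delta+\mathbb P(\|W\|>A)+e^{-A}.
$$
Now let $\delta\to0$ and then $A\to\infty$. ∎

## B. Every Set $\mathcal C_\kappa$ Occurs

We prove the second part of Theorem 2.5. If $\kappa\equiv\infty$, take a Gaussian target. If $\kappa$ has a zero, then $\mathcal C_\kappa=\emptyset$, and we take $U(x)=\sqrt{1+\|x\|^2}$, for which $\kappa_U\equiv0$. So assume that $\min\kappa>0$ and that $\kappa$ is finite somewhere.

*Reduction to a compact set of constraints.* Choose a basis $v_1,\dots,v_m$ of the span of $\{\kappa<\infty\}$ consisting of elements of that set. By the triangle inequality for the norm induced by $P$, there is $N\ge\max_i\kappa(v_i)$ with the following property. If $v_i^TPv_i<\kappa(v_i)$ for all $i$, then $u^TPu<N$ for all unit vectors $u$ in this span. Consequently,
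$$
\mathcal C_\kappa=\{P\in\mathcal P:u^TPu<k\text{ for all }(u,k)\in F\},\qquad F:=\{(u,k):\kappa(u)\le k\le N\}.
$$
The set $F$ is non-empty, and it is compact by lower semi-continuity.

*Construction.* Choose $(u_j,k_j)\in F$, $j\ge1$, such that every point of $F$ is the limit of a subsequence. Put $R_j=4^{j^2}$, $M=4N$ and $\beta(t)=(1-4t)_+^3$, and define
$$
U(x):=\frac M2\|x\|^2-\frac12\sum_{j\ge1}\beta\big(\|x/R_j-u_j\|^2\big)\big(M\|x\|^2-k_jR_j^2\big).
$$
The summands are supported in the disjoint balls $D_j=B_{R_j/2}(R_ju_j)$. Their Hessians are uniformly bounded by scaling, so $\nabla U$ is Lipschitz.

On $D_j$ we have $M\|x\|^2\ge k_jR_j^2$, and $2U$ is a convex combination of these two numbers. Thus $U\ge k_jR_j^2/2$ on $D_j$. Since $k_j\ge\min\kappa>0$, the function $e^{-U}$ is integrable. Let $q\propto e^{-U}$. By Section A it remains to show $\mathcal C_{\kappa_U}=\mathcal C_\kappa$.

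*The inclusion $\mathcal C_{\kappa_U}\subseteq\mathcal C_\kappa$.* Let $(u,k)\in F$, and pass to a subsequence with $(u_j,k_j)\to(u,k)$. The points $x_j=R_ju_j$ satisfy $\nabla U(x_j)=0$ and $U(x_j)=k_jR_j^2/2$. For fixed $|c|<1$ and large $j$, the point $cx_j$ lies either in $D_j$ or in none of the balls. In both cases $U(cx_j)\ge c^2U(x_j)$. Hence $\kappa_U(u)\le k$.

*The inclusion $\mathcal C_\kappa\subseteq\mathcal C_{\kappa_U}$.* Let $(x_n)$ be flat in direction $u$. Outside the balls $\nabla U(x)=Mx$, so eventually $x_n\in D_{j_n}$ with $j_n\to\infty$. Along a subsequence we have $(u_{j_n},k_{j_n})\to(v,k)\in F$ and $x_n/R_{j_n}\to z\in B_{1/2}(v)$. Passing to the limit in $\nabla U(x_n)/R_{j_n}$ gives $\alpha_1z+\alpha_2(z-v)=0$, where
$$
\alpha_1=M\big(1-\beta(\|z-v\|^2)\big)\ge0,\qquad\alpha_2=-\beta'(\|z-v\|^2)\,(M\|z\|^2-k)\ge0 .
$$
If $\alpha_1=0$, then $z=v$. Otherwise $z=\alpha_2v/(\alpha_1+\alpha_2)$. So $z=sv$ with $1/2\le s\le1$, and $u=\pm v$. Since $U(0)=0$, the choice $c=0$ in (1) gives a value of at least $k/s^2\ge\kappa(u)$. Hence $\kappa_U\ge\kappa$. ∎

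## C. Sharpness of the Determinant Factor

**Proposition C.1.** *Let $d\ge2$, $\mu=\mathcal N(0,I)$ and $P_\eta=\operatorname{diag}(1,\dots,1,\eta^2)$. For every $s\in(0,1)$,*
$$
\lim_{\eta\to0}\frac{\operatorname{gap}(P_{s\eta})}{\operatorname{gap}(P_\eta)}=s=\Big(\frac{\det P_{s\eta}}{\det P_\eta}\Big)^{1/2}.
$$

*Proof.* By Theorem 2.2, the quotient $\operatorname{gap}(P_\eta)/\eta$ does not decrease as $\eta\downarrow0$. It is positive by Section 4.1. It suffices to show that it is bounded, since it then has a finite positive limit.

Let $\eta^2\le1/2$, and let $Y$ be the result of one transition from $X\sim\mu$. Up to a constant, $\Phi_{P_\eta}(x)=(1-\eta^2)x_d^2/2$, so $Y_d^2\le X_d^2+4H$. Write $W_d=\xi/\eta$ with $\xi$ standard normal. Then
$$
|\sin\Theta|\le\min\Big\{1,\ \frac{2\eta\,(|X_d|+\sqrt H)}{|\xi|}\Big\}.
$$
The right-hand side is independent of $(X_1,W_1)$. Its second moment is $O(\eta)$, because $\mathbb E\min\{1,t^2/\xi^2\}\le2t$ for $t\ge0$.

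For $f(x)=x_1^2$ we have $|f(Y)-f(X)|\le2|\sin\Theta|\,(X_1^2+W_1^2)$. Hence $\mathcal E_{P_\eta}(f)=O(\eta)$, and so $\operatorname{gap}(P_\eta)=O(\eta)$. ∎
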